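# How Much Error Misspecification Can Bayesian Functional Clustering Tolerate? A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian mixtures of Gaussian processes report too many clusters when the error covariance is misspecified. Since no working covariance is exact, the practical question is how much misspecification the posterior can tolerate. We answer it with the exact constant. As the numbers of curves and grid points grow, the posterior concentrates on the true partition if the Kullback–Leibler gain from an extra cluster is below an explicit log-determinant. It overestimates the number of clusters if the gain is above that value. The threshold is the same for Dirichlet process, Pitman–Yor and finite mixture priors. For Matérn kernels with $m$ grid points and $n\gg m\log m$ curves, the critical relative underestimation of the error variance is an explicit multiple of $(m\log m/n)^{1/2}$. We also prove that the true partition is recovered when the error covariance is unknown and is given a prior.

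## 1 Introduction

Mixtures of Gaussian processes are a standard tool for grouping curves when the number of groups is unknown (Petrone et al., 2009; Rodriguez and Dunson, 2014). They often produce many more clusters than can be interpreted, and the usual response has been to change the prior on partitions (Rodriguez and Dunson, 2014; Rigon, 2023). Iwashige et al. (2025) argued that the cause lies in the error model instead. They proved that assuming independent errors inflates the probability that one Gibbs update opens a new cluster. They also proved that this inflation disappears when the working covariance is extremely close to the true one. They left open the behavior of the posterior itself, and asked whether correlated-error models cluster consistently in large samples. Such models have since been developed by Lee et al. (2026) and Xian (2026).

Existing posterior theory fixes either the dimension or the sample size, and it is mostly negative. In fixed dimension, Dirichlet process mixtures with a fixed concentration parameter overestimate the number of clusters even with the correct kernel (Miller and Harrison, 2014; Ascolani, 2026), although a hyperprior can help (Ascolani et al., 2023). With a misspecified kernel, the posterior number of components of a finite mixture diverges, however slight the misspecification (Cai et al., 2021). For a fixed sample in growing dimension, common Gaussian mixtures return one cluster or only singletons (Chandra et al., 2023). At the population level, a cluster becomes unstable once its largest variance exceeds the working variance (Rose et al., 1990). Still and Bialek (2004) discuss how a finite sample limits such splitting, and Serov et al. (2026) study variance misspecification in Gaussian mixtures. None of these results says how accurate the error model must be for a given number of curves and grid points.

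We make two contributions. First, we determine that accuracy exactly. Let $\Gamma$ be the largest expected log-likelihood gain, per curve and per added component, from fitting a mixture to the errors. Let $D/2$ be the price of an additional mean function, given by the log-determinant (3), and let $n_{\max}$ be the size of the largest true cluster. Theorem 1 shows that the posterior passes from exact recovery to over-clustering at

$$n_{\max}\Gamma=D/2 .$$

The number of curves may be much smaller or much larger than the number of grid points, and the covariance matrices need not commute. Second, Theorem 2 shows that exact recovery persists when the error covariance is learned. For Matérn kernels, in the smoothness ranges given below, these results answer the question of Iwashige et al. (2025) affirmatively.

Section 2 describes the model, Section 3 gives the threshold, and Section 4 treats learned covariances. Section 5 discusses limitations. The proofs are in the Supplementary Materials.

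## 2 Bayesian Functional Clustering

We observe $n$ curves at $m$ common points. The true partition $z^*$ has blocks $G_1,\dots,G_{K^*}$ of sizes $n_1,\dots,n_{K^*}$. As in Iwashige et al. (2025), the discretized curves are

$$y_i=\theta_g+\xi_i\quad(i\in G_g),\qquad \theta_g\sim\mathcal N(0,C_\theta),\qquad \xi_i\sim\mathcal N(0,C_y),\tag{1}$$

with all $\theta_g$ and $\xi_i$ independent. Convergence in probability refers to this law.

The *assumed model* draws a partition $z$ from a prior $\pi$ and generates the curves as in (1), with a working covariance $C_{y'}$ in place of $C_y$. All three $m\times m$ matrices are positive definite. We write $\Pi(\cdot\mid y_{1:n})$ for the posterior of $z$, and $K(z)$ for its number of blocks.

Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_m$, and $\preceq$ is the positive semidefinite order. We measure the signal and the true errors relative to the working errors:

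$$S=C_{y'}^{-1/2}C_\theta C_{y'}^{-1/2},\qquad A=C_{y'}^{-1/2}C_yC_{y'}^{-1/2},\qquad \lambda=\max\{\lambda_1(A),1\}.$$

Thus $\lambda$ is the largest factor by which the assumed model understates the variance of a linear functional of the errors. We also put

$$N=\min(n,m),\qquad L_k=\log\det(I+kS),\qquad W_k=kS(I+kS)^{-1}.$$

## 3 Consequences of Misspecified Error Distributions

Limits are taken as $m\to\infty$ with $n=n(m)$. In the assumptions, $c\in(0,1/2)$ is a fixed constant that may be arbitrarily small.

### 3.1 General working covariance

**Assumption 1 (Sample size).** The number $K^*\ge1$ is fixed, $\min_g n_g\ge cn$, $n\ge m^c$, and $\log n=m^{o(1)}$.

**Assumption 2 (Partition prior).** The prior is exchangeable, and $\pi(z)\ge n^{-K(z)/c}\prod_{B\in z}|B|!/n!$ for every $z$.

Assumption 1 allows $n$ to grow like any positive power of $m$, or faster. The product formulas for $\pi$ show that Assumption 2 holds for Dirichlet and Pitman–Yor processes, with or without fixed hyperpriors. It also holds for mixtures of finite mixtures with a Poisson or geometric number of components (Miller and Harrison, 2018).

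**Assumption 3 (Signal eigenvalues).** $N^{c-1}\le\lambda_m(S)\le\lambda_1(S)\le m^{1/c}$.

**Assumption 4 (Trace conditions).** $\operatorname{tr}A\le m/c$, and $\operatorname{tr}\{W_k(A-I)\}\le(1-c)L_k$ for $1\le k\le n$.

Assumption 3 permits a signal that is much weaker than the noise in every direction. In Assumption 4, $\operatorname{tr}\{W_k(A-I)\}-L_k$ is twice the expected log Bayes factor for giving $k$ prespecified curves of one cluster a fresh mean in place of their true mean. The assumption therefore excludes working models that prefer to split off an arbitrary set of curves. Since $\operatorname{tr}W_k\le L_k$, it holds automatically when $\lambda\le2-c$.

We define the *gain* of an extra cluster by

$$\Gamma=\sup\ \frac1{K-1}\,E\log\sum_{j=1}^Kp_j\exp\big(v_j^\top\xi-\|v_j\|^2/2\big),\qquad \xi\sim\mathcal N(0,A),\tag{2}$$

where the supremum is over $K\ge2$, probability vectors $p$, and $v_1,\dots,v_K\in\mathbb R^m$. Its *price* is $D/2$, where

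$$D=\log\det(NS)+\sum_{j=1}^m\log\Big[1+(n/N)^{1/2}\{1-\lambda_j(A)\}_+\Big].\tag{3}$$

**Theorem 1.** *Suppose that Assumptions 1–4 hold.*

*(a) If $\limsup 2n_{\max}\Gamma/D<1$, then $\Pi(z=z^*\mid y_{1:n})\xrightarrow{p}1$.*

*(b) If $\liminf 2n_{\max}\Gamma/D>1$, then $\Pi\{K(z)>K^*\mid y_{1:n}\}\xrightarrow{p}1$.*

Below the threshold, a posterior draw misplaces no curve and contains no spurious cluster. The threshold does not involve $\pi$, so no choice among the priors of Assumption 2 can move it. The next result evaluates the gain.

**Proposition 1.** *For every $A$,*

$$\max\Big\{\frac{(\lambda-1)^2}{4\lambda^2},\ \frac\lambda\pi-\log2\Big\}\le\Gamma\le\min\Big\{\frac{(\lambda-1)^2}4,\ \frac\lambda\pi\Big\}.$$

The two bounds are asymptotically equal as $\lambda\to1$ and as $\lambda\to\infty$. Hence the transition occurs at

$$\lambda-1=\Big(\frac{2D}{n_{\max}}\Big)^{1/2}\quad\text{if } n/D\to\infty,\qquad\qquad \lambda=\frac{\pi D}{2n_{\max}}\quad\text{if } n/D\to0 .$$

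Two features are worth noting. First, the tolerance is one-sided. If $C_y\preceq C_{y'}$, then $\Gamma=0$, and recovery holds under Assumptions 1–3 alone. Second, understating the variance slightly in all $m$ directions gives asymptotically the same gain as understating it in one, although the Kullback–Leibler divergence is $m$ times larger. The reason is that each extra cluster can exploit only one direction.

### 3.2 Matérn kernels

Take the grid $x_j=j/m$ on $[0,1]$. Let $C_y$ and $C_\theta$ come from fixed Matérn kernels with smoothness $\nu$ and $\nu_\theta$. Write $\kappa=2\nu_\theta+1$ for the eigenvalue decay exponent of the signal.

**Corollary 1.** *Let $\kappa<2\nu+2$, and suppose that Assumptions 1 and 2 hold. Suppose also that $n/(m\log m)\to\infty$ and $\|A-I\|_{\rm op}=O\{(m\log m/n)^{1/2}\}$. Put*

$$\varepsilon^*=\Big\{\frac{2(2\nu+2-\kappa)\,m\log m}{n_{\max}}\Big\}^{1/2}.$$

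*The conclusion of Theorem 1(a) holds if $\limsup(\lambda-1)/\varepsilon^*<1$. That of Theorem 1(b) holds if $\liminf(\lambda-1)/\varepsilon^*>1$.*

The range $\kappa<2\nu+2$ is the one in Proposition 1 of Iwashige et al. (2025). For $\kappa>2\nu+2$, the means lie in the reproducing kernel Hilbert space of the errors, and even classification with known means is imperfect (cf. Delaigle and Hall, 2012).

Taking $A=I$ shows that the correctly specified model is consistent. One may also take for $C_{y'}$ the sample covariance of an independent pilot sample of $n$ error curves, because its relative error $O_p\{(m/n)^{1/2}\}$ is $o_p(\varepsilon^*)$.

Theorem 1 has two further consequences for $\kappa<2\nu+2$ and $n\ge m$.

*Spectral closeness is neither necessary nor sufficient.* Iwashige et al. (2025) require $\|C_y-C_{y'}\|_{\rm op}=o(m^{-1-2\beta})$, where $m^{-\beta}$ is a lower bound on the order of the eigenvalues. The choice $C_{y'}=2C_y$ violates this condition but recovers $z^*$. Conversely, let $C_{y'}=(1-m^{-q})C_y$ with $q>2+2\beta$, and let $n\sim m^{2q+2}$. Their conditions for agreement of the Gibbs updates hold. Yet $n\Gamma\asymp m^2\gg D$, so the posterior over-clusters.

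*Equivalent Gaussian measures can cluster differently.* Let the errors have variance $\sigma^2$ and length-scale $\rho$. Use a Matérn working kernel with the same $\nu$ and the same $\sigma^2/\rho^{2\nu}$, but with length-scale $\rho'$. This change is asymptotically irrelevant for kriging (Zhang, 2004). The ratio of the two spectral densities lies between $1$ and $(\rho/\rho')^{2\nu+1}$. If $\rho'>\rho$, then $\Gamma=0$ and $z^*$ is recovered. If $1<\rho/\rho'<2^{1/(2\nu+1)}$, then Assumption 4 holds and $\lambda\ge(\rho/\rho')^{2\nu}$. Over-clustering then begins at $n\asymp m\log m$.

## 4 Remedy: Learning the Error Covariance

The tolerance shrinks as $n$ grows, which suggests learning the covariance together with the partition. Let the assumed model use covariances $(C_{y'},C_{\theta'})$ drawn from a prior $Q$, independently of $z$.

**Assumption 5 (Covariance prior).** With $Q$-probability one, $c\,\omega C_\theta\preceq C_{\theta'}\preceq\omega C_\theta$ for some $\omega>0$, which may depend on $C_{\theta'}$. Moreover, with $u=(nm)^{-1/2}$,

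$$Q\big\{(1-u)C_y\preceq C_{y'}\preceq(1+u)C_y,\ \ (1-u)C_\theta\preceq C_{\theta'}\preceq(1+u)C_\theta\big\}\ge\exp(-m^{o(1)}).$$

The support of $C_{y'}$ is unrestricted. It may include independent errors, and covariances large enough to absorb the differences between clusters.

**Theorem 2.** *Suppose that Assumptions 1, 2 and 5 hold, and that $T=\operatorname{tr}[\{(C_y+C_\theta)^{-1}C_\theta\}^2]\ge m^c$. Then $\Pi(z=z^*\mid y_{1:n})\xrightarrow{p}1$.*

**Corollary 2.** *In the setting of Section 3.2, let $\kappa<2\nu+3/2$, and suppose that Assumptions 1 and 2 hold. Give the two scales, the two length-scales and the error smoothness a fixed prior whose density is bounded below near their true values. Restrict the length-scales to a compact subset of $(0,\infty)$. Then $\Pi(z=z^*\mid y_{1:n})\xrightarrow{p}1$. The same holds if the error smoothness instead has an independent discrete prior with an atom at $\nu$.*

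Corollary 2 gives exact recovery for the DP+GP and PY+GP procedures of Iwashige et al. (2025) with a Matérn base process of known smoothness. It applies even when there are far fewer curves than grid points.

## 5 Discussion

Theorem 1 describes the posterior and says nothing about the mixing of samplers. It does not decide the case $2n_{\max}\Gamma/D\to1$. It also assumes Gaussian errors, and means drawn from the base process. Very smooth base processes, such as the squared-exponential one, violate Assumption 3 when the working errors are Matérn. Definition (2) makes sense for any error law, and it would be useful to know whether it also governs skewed or heavy-tailed errors.

# Supplementary Materials

## S1 Notation and Standard Facts

Throughout, $m$ is large, and "whp" means with probability tending to one. The positive constants $C$ and $c'$ do not depend on $m$ and may change from line to line. It suffices to prove each limit along a further subsequence of an arbitrary subsequence, and we use this when dividing into cases.

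We use four standard facts.

* **(F1)** Let $\zeta\sim\mathcal N(0,\Sigma)$, with $\operatorname{tr}\Sigma=\mu$ and $\|\Sigma\|_{\rm op}\le a$. Then $-2\sqrt{a\mu x}\le\|\zeta\|^2-\mu\le2\sqrt{a\mu x}+2ax$ with probability at least $1-2e^{-x}$ (Laurent and Massart, 2000).
* **(F2)** An $a$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{var}F\le a^2$ and $\operatorname{pr}(F-EF>x)\le e^{-x^2/(2a^2)}$ (Boucheron et al., 2013).
* **(F3)** A $k\times m$ standard Gaussian matrix has operator norm at most $\sqrt k+2\sqrt m$ with probability at least $1-e^{-m/2}$ (Davidson and Szarek, 2001).
* **(F4)** Let $F$ be a Gaussian polynomial of degree two with standard deviation $\sigma>0$. Then $\operatorname{pr}(|F-EF|>x\sigma)\le Ce^{-c'x}$ (Janson, 1997), and $\sup_a\operatorname{pr}(|F-a|\le x\sigma)\le C\sqrt x$ (Carbery and Wright, 2001).

For Theorem 1, multiply the data by $C_{y'}^{-1/2}$. Then $\theta_g\sim\mathcal N(0,S)$, $\xi_i\sim\mathcal N(0,A)$, and the working errors are standard normal. Let $e_1$ be a unit eigenvector of $A$ for $\lambda_1(A)$. Put

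$$\ell=\log n,\qquad k_0=N/\ell^2,\qquad b=m/k_0 .$$

Then $\ell^2\le b=o(m)$, $nb\ge m\ell^2$, and $k_0\lambda_m(S)\ge m^{c'}$. Together with the concavity of $k\mapsto L_k$, this gives

$$L_k\ge c'kb\log m\quad(k\le K^*k_0),\qquad 0\le L_k-\log\det(kS)\le m\quad(k\ge k_0).\tag{S1}$$

We also have $c'm\log m\le D\le Cm\ell$ and $L_n\le Cm\ell$. Since $\log\ell=o(\log m)$,

$$\log\det(k_0S)=D+o(D)\quad\text{and}\quad L_n=D+o(D)\qquad\text{when } n\le m\ell^2.\tag{S2}$$

For a set $B$ of $k$ indices, let $s_B=\sum_{i\in B}\xi_i$ and

$$M(B)=E_{\theta\sim\mathcal N(0,S)}\prod_{i\in B}\exp\{(\|\xi_i\|^2-\|y_i-\theta\|^2)/2\}.$$

The posterior is proportional to $\pi(z)M(z)$, where $M(z)=\prod_{B\in z}M(B)$. Gaussian integration gives

$$2\log M(B)=-L_k-J(B),\qquad J(B)=\min_\theta\Big\{\sum_{i\in B}(\|y_i-\theta\|^2-\|\xi_i\|^2)+\theta^\top S^{-1}\theta\Big\}.\tag{S3}$$

The minimizer is $\hat\theta_B=W_k\bar y_B$, where $\bar y_B$ is the block average. If $B$ lies inside one true cluster, then

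$$J(B)=k\bar y_B^\top(I+kS)^{-1}\bar y_B-\|s_B\|^2/k,\qquad M(B)\le\det(kS)^{-1/2}e^{\|s_B\|^2/(2k)}.\tag{S4}$$

Put $w(z)=n^{K(z)}\prod_{B\in z}|B|!/n!$. At least $1/w(z)$ partitions have the same block sizes as $z$. Hence Assumption 2 implies

$$n^{-CK(z)}w(z)\le\pi(z)\le w(z).\tag{S5}$$

Call $z$ *regular* if it refines $z^*$ and all its blocks have size at least $k_0$. In that case put $r(z)=K(z)-K^*$.

We associate a regular partition $\tilde z$ with every $z$, breaking ties by a fixed rule. The *pieces* of a block $B$ are the nonempty sets $B\cap G_g$. If the largest piece has size at least $k_0$, it is the *core* of $B$. Indices in no core are *strays*, and $t(z)$ is their number. To form $\tilde z$, keep the cores and add all the strays of each $G_g$ to one core in $G_g$. A true cluster containing no core becomes a single block. Note that $t(z)=0$ implies $\tilde z=z$.

## S2 Proofs

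### Proof of Proposition 1

Suppose $\lambda>1$. Equal weights at $\pm ue_1$ give

$$\Gamma\ge E\log\cosh(u\sqrt\lambda X)-u^2/2,\qquad X\sim\mathcal N(0,1).$$

Use $\log\cosh x\ge x^2/2-x^4/12$ with $u^2=(\lambda-1)/\lambda^2$, and use $\log\cosh x\ge|x|-\log2$ with $u^2=2\lambda/\pi$. This proves the lower bounds. For $\lambda=1$ they say only that $\Gamma\ge0$.

For the upper bounds, let $f(\xi)$ be the logarithm in (2), and let $V$ be the span of the differences $v_j-v_1$. Removing the common component of the $v_j$ orthogonal to $V$ does not decrease $Ef$. So assume that all $v_j$ lie in $V$, and let $A_V$ be the covariance of the projection of $\xi$ on $V$. Under $\mathcal N(0,A_V/\lambda)$ the mean of $e^f$ is at most one. The entropy inequality therefore gives

$$Ef\le\mathrm{KL}\{\mathcal N(0,A_V)\,\|\,\mathcal N(0,A_V/\lambda)\}\le(K-1)\frac{\lambda-1-\log\lambda}2\le(K-1)\frac{(\lambda-1)^2}4 .$$

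Next, $f\le\max_j(v_j^\top\xi-\|v_j\|^2/2)$. Let $H_j$ be the event that $j$ is the first maximizer, and write its probability as $q_j=1-\Phi(x_j)$. Among events of probability $q_j$, a half-space maximizes the integral of a linear form, so $\|E\xi1_{H_j}\|\le\sqrt\lambda\,\phi(x_j)$. Enclosing a square in a disc gives $\{2\Phi(x)-1\}^2\le1-e^{-x^2}$, that is, $\phi(x_j)^2\le2q_j(1-q_j)/\pi$. Thus

$$Ef\le\sum_{j:\,q_j>0}\frac{\|E\xi1_{H_j}\|^2}{2q_j}\le\frac\lambda\pi\sum_j(1-q_j)=(K-1)\frac\lambda\pi.\qquad\square$$

### Proof of Theorem 1(a)

Proposition 1 gives $\lambda\le C(1+D/n)$, so $\lambda\ell=O(b)$ and Lemmas S1 and S2 apply. Let

$$Z_r=\sum_{z\text{ regular},\ r(z)=r}\frac{w(z)M(z)}{w(z^*)M(z^*)}.$$

By (S5) and Lemma S2, the posterior odds against $z^*$ are whp at most $n^C\{e^{-b}+\sum_{r\ge1}e^{Cmr}Z_r\}$. Since $b\ge\ell^2$, it suffices to show that whp

$$Z_r\le\exp(-c'rm\log m)\qquad\text{for all } r\ge1.\tag{S6}$$

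Lemma S1 gives

$$n_g\bar y_{G_g}^\top(I+n_gS)^{-1}\bar y_{G_g}\le2\theta_g^\top S^{-1}\theta_g+2\|s_{G_g}\|^2/n_g\le Cm .$$

Hence, by (S1), the upper bound in (S4) is attained for $B=G_g$ up to a factor $e^{Cm}$.

Let a regular $z$ divide $G_g$ into $r_g+1$ blocks, with $\sum_gr_g=r\ge1$. Call all but one largest block in each $G_g$ *minor*. The remaining block has size at least $n_ge^{-r_g}$. Therefore

$$\frac{M(z)}{M(z^*)}\le e^{Cmr+R_z/2}\prod_{B\text{ minor}}\det(|B|S)^{-1/2},\qquad R_z=\sum_{B\in z}\frac{\|s_B\|^2}{|B|}-\sum_g\frac{\|s_{G_g}\|^2}{n_g}.\tag{S7}$$

There are at most $(K^*)^r$ choices of $(r_g)$.

**Case 1: $n=O(D)$.** Here $n\lambda=O(D)$. Consider a surjective labeling $x:G_g\to\{1,\dots,K\}$, with classes $B_j$ of sizes $k_j$. Put $R(x)=\sum_j\|s_{B_j}\|^2/k_j$. We claim that for every fixed $\eta>0$, whp, for all $g$ and all $K\ge2$,

$$\sum_x\frac{\prod_jk_j!}{n_g!}\,e^{R(x)/2}\le\exp\{(K-1)(n_g\Gamma+3\eta D)\}.\tag{S8}$$

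With (S2) and (S7), the claim gives $\log Z_r\le r\{n_{\max}\Gamma-D/2+3\eta D+o(D)\}$. This implies (S6) when $\eta$ is small.

The vector $(s_{B_j}/\sqrt{k_j})_j$ has covariance $I_K\otimes A$. By (F1) and a union bound over at most $K^n$ labelings, whp

$$R(x)\le C(Km+\lambda n\log K)\qquad\text{for all } K\ge2 \text{ and all } x.\tag{S9}$$

The weights in (S8) sum to at most $n^K$. So (S8) holds for all $K>K_0$, where $K_0$ is a constant depending on $\eta$.

Now let $K\le K_0$. Let $V$ be spanned by the eigenvectors of $A$ with eigenvalue above $a\lambda$, where $a>0$ is a constant. The argument for (S9) bounds the contribution of $V^\perp$ to $R(x)$ by $C(Km+a\lambda n\log K)$. We choose $a$ so that this is at most $\eta D$. Assumption 4 gives $\dim V\le Cm/\lambda$.

Fix the sizes $k_j$ and put $p_j=k_j/n_g$. By (S9), the projection of $(s_{B_j}/\sqrt{k_j})_j$ on $V^K$ lies in a ball of radius $C\sqrt D$. This ball has a deterministic $\sqrt{\eta D}$-net with at most $e^{Cm/\lambda}$ points, which we write as $(\sqrt{k_j}\,v_j)_j$. Completing the square at the nearest net point gives

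$$R(x)/2\le\eta D+\sum_{i\in G_g}\big(v_{x_i}^\top\xi_i-\|v_{x_i}\|^2/2\big).$$

Moreover, $\prod_jk_j!/n_g!\le(n+1)^K\prod_ip_{x_i}$, because $(k_j)$ is a mode of the multinomial law with probabilities $p$.

For each net point, define

$$F_v=\log\sum_{x\text{ with sizes }(k_j)}\ \prod_{i\in G_g}p_{x_i}\exp\big(v_{x_i}^\top\xi_i-\|v_{x_i}\|^2/2\big).$$

Dropping the size constraint makes the sum factorize over $i$, so $EF_v\le n_g(K-1)\Gamma$. As a function of the standardized errors, each exponent has squared gradient norm at most $\lambda\sum_jk_j\|v_j\|^2\le C\lambda D$. The same bound therefore holds for $F_v$. By (F2),

$$\operatorname{pr}(F_v>EF_v+\eta D)\le e^{-c'D/\lambda}.$$

Since $m=o(D)$ and $D/\lambda\ge c'n$, a union bound over all net points and size vectors tends to zero. Summing $e^{F_v}$ over these $e^{o(D)}$ choices proves (S8).

**Case 2: $n/D\to\infty$.** Now $N=m$ and $b=\ell^2$. Put $\varepsilon=\lambda-1$. By Proposition 1, $\varepsilon\to0$ and $n_{\max}\varepsilon^2/4\le(1-\eta)D/2$ for some fixed $\eta>0$.

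Let $\mathcal Z_g$ be the matrix whose rows are $A^{-1/2}\xi_i$, $i\in G_g$. Let $\Omega$ be the event that the conclusions of Lemma S1 hold and that $\|\mathcal Z_g\|_{\rm op}^2\le n_g+C\sqrt{nm}$ for all $g$. By (F3), $\Omega$ holds whp.

Fix a regular $z$ and a cluster $G_g$. Order its blocks $B_1,\dots,B_{r_g+1}$ by increasing size $k_j$. For $j\le r_g$, let $u_j\in\mathbb R^{n_g}$ be the unit contrast between $B_j$ and $\bigcup_{h>j}B_h$. These contrasts are orthonormal. Complete them to an orthonormal basis, and set $\zeta_j=\mathcal Z_g^\top u_j$ for $j\le n_g$. The $\zeta_j$ are independent standard normal vectors, and $G_g$ contributes $\sum_{j\le r_g}\zeta_j^\top A\zeta_j$ to $R_z$. Call $j\le r_g$ *heavy* if $k_j>\sqrt{nm}/\ell^3$, and *light* otherwise.

*Light blocks.* On $\Omega$, the average error over any set of at least $k_0$ indices has squared norm at most $Cb$. Hence $\zeta_j^\top A\zeta_j\le Cbk_j$. Put $a_j=(1-k_0/k_j)/\lambda$. For light $j$ we have $(1-a_j)bk_j\le\varepsilon bk_j+m\le Cm$, because $\varepsilon\le C\sqrt{m\ell/n}$. On $\Omega$ we may therefore replace $\exp(\zeta_j^\top A\zeta_j/2)$ by the upper bound $\exp(Cm+a_j\zeta_j^\top A\zeta_j/2)$. The expectation of this bound is at most $e^{Cm}(k_j/k_0)^{m/2}$. Including its determinant in (S7), a light block contributes at most

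$$e^{Cm}\det(k_0S)^{-1/2}\le e^{-c'm\log m}.\tag{S10}$$

*Heavy blocks.* Let $P$ be the projection on the span of the heavy $\zeta_j$. Almost surely its rank $q$ is the smaller of $m$ and the number of heavy indices. The variable $\chi=\sum_{j>r_g}\|P\zeta_j\|^2$ is chi-squared with $q(n_g-r_g)$ degrees of freedom, and it is independent of $\zeta_1,\dots,\zeta_{r_g}$. On $\Omega$,

$$\chi+\sum_{j\text{ heavy}}\|\zeta_j\|^2\le\|\mathcal Z_gP\|_F^2\le q(n_g+C\sqrt{nm}).$$

Put $\tau=\varepsilon+\sqrt{m/n}$. We multiply the right side of (S7) by

$$\exp\Big[\frac\tau2\Big\{q(n_g+C\sqrt{nm})-\chi-\sum_{j\text{ heavy}}\|\zeta_j\|^2\Big\}\Big],$$

which is at least one on $\Omega$. We then drop the indicator of $\Omega$, so that the expectation factorizes.

Since $\log(1+\tau)\ge\tau-\tau^2/2$, the constant term and $\chi$ together contribute at most

$$\exp\{q(n_g\tau^2/4+C\tau\sqrt{nm})+mr_g\}\le\exp\{q(n_g\varepsilon^2/4+C\sqrt{mD})+mr_g\}.$$

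Each heavy $\zeta_j$ contributes $\det\{(1+\tau)I-A\}^{-1/2}$. We have $1+\tau-\lambda_h(A)\ge\sqrt{m/n}+\{1-\lambda_h(A)\}_+$ for every $h$. Hence

$$\log\det(k_jS)+\log\det\{(1+\tau)I-A\}\ge D-3m\log\ell=D-o(D).$$

Apart from the common factor $e^{mr_g}$, each heavy block thus contributes at most $\exp\{-\eta D/2+o(D)\}$.

The errors in different clusters are independent. Combining the last bound with (S10) gives $E\{1_\Omega M(z)/M(z^*)\}\le e^{-c'rm\log m}$. The ratios $w(z)/w(z^*)$ with $r(z)=r$ sum to at most $(K^*n^2)^r$. Markov's inequality and a union bound over $r$ now give (S6). $\square$

### Proof of Theorem 1(b)

We first show that whp

$$\Pi(z^*\mid y_{1:n})\le e^{-c'D}.\tag{S11}$$

Let $n_1=n_{\max}$. Given a probability vector $p$ of length $K\ge2$, sum over all labelings $x$ of $G_1$, allowing empty classes $B_j$:

$$\mathcal I=\sum_x\prod_{i\in G_1}p_{x_i}\prod_{j=1}^KM(B_j).$$

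Each partition of $G_1$ arises from at most $n^K$ labelings, and $\prod_ip_{x_i}\le\prod_j|B_j|!/n_1!$. Thus (S5) gives

$$\Pi(z^*\mid y_{1:n})^{-1}\ge n^{-CK}\,\mathcal I/M(G_1).\tag{S12}$$

Also, (S4) gives $\log M(G_1)\le-\tfrac12\log\det(n_1S)+O_p(m)$. Fix a small $\eta>0$.

**Case 1: $\liminf\lambda>1$.** Here $\Gamma\asymp\lambda$ and $m=o(n\lambda)$. Choose $K$, $p$ and $(v_j)$ attaining at least $(1-\eta)\Gamma$ in (2).

Replace by zero every $v_j$ with $\|v_j\|>u_0\sqrt\lambda$. This lowers the expectation in (2) by at most

$$\sum_{j\text{ replaced}}E(v_j^\top\xi-\|v_j\|^2/2)_+\le K\lambda\sup_{u>u_0}u\,\phi(u/2).$$

For a large constant $u_0$, the resulting log-mixture $f$ therefore has $Ef\ge(1-2\eta)(K-1)\Gamma$. By (F2), $\operatorname{var}f\le C\lambda^2$.

Evaluating (S3) at $\theta_1+v_j$ gives, whp,

$$\log M(B_j)\ge\sum_{i\in B_j}(v_j^\top\xi_i-\|v_j\|^2/2)-L_n/2-2m-C\lambda N^{1-c}.$$

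Sum over $x$ and apply Chebyshev's inequality to $\sum_if(\xi_i)$. Since $L_n\le\log\det(n_1S)+Cm$, we obtain

$$\log\{\mathcal I/M(G_1)\}\ge(K-1)\{(1-2\eta)n_1\Gamma-L_n/2-o_p(n\lambda)\}.$$

If $n\le m\ell^2$, then $L_n=D+o(D)$ by (S2). Otherwise $L_n=o(n)$. For small $\eta$, (S12) now gives (S11).

**Case 2: $\varepsilon=\lambda-1\to0$.** Proposition 1 gives $\liminf n_1\varepsilon^2/(2D)>1$. In particular, $N=m$ and $\varepsilon\ge\sqrt{m/n}$. We use an unbalanced split, with $K=2$ and weights $(p,1-p)$, where $p=\varepsilon/\eta$.

Write $\mathcal I$ as the prior integral of a two-component mixture likelihood. Parametrize the two means as $\theta_1+a+(1-p)v$ and $\theta_1+a-pv$, a change of variables with unit Jacobian. The logarithm of the integrand is

$$\sum_{i\in G_1}\{a^\top\xi_i-\|a\|^2/2+f_v(\xi_i-a)\},$$

where $f_v$ is the convex function

$$f_v(x)=-pv^\top x-p^2\|v\|^2/2+\log(1+pY),\qquad Y=\exp\{v^\top x-(1/2-p)\|v\|^2\}-1 .$$

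Restrict the integral to

$$\|a\|^2\le m/n_1,\qquad v=\sqrt\eta\,e_1+\zeta,\qquad \zeta^\top\{(\lambda+\varepsilon)I-A\}\zeta\le\eta^3\varepsilon .$$

On this set the prior density is whp at least $e^{-Cm}/\det S$. The volume of the set is at least

$$e^{-Cm}(n_1m)^{-m/2}\prod_j\big[1+\{\lambda-\lambda_j(A)\}/\varepsilon\big]^{-1/2}.$$

Each bracket is at most $2+\sqrt{n/m}\,\{1-\lambda_j(A)\}_+$. Hence density times volume is at least $\det(n_1S)^{-1/2}e^{-D/2-Cm}$.

Apply Jensen's inequality under the uniform law on this set, and then use the convexity of $f_v$ to average out $a$. Writing $\bar f$ for the average of $f_v$ over $v$, we get

$$\log\{\mathcal I/M(G_1)\}\ge\sum_{i\in G_1}\bar f(\xi_i)-D/2-O_p(m).$$

Uniformly on the set,

$$\|v\|^2=\eta\{1+O(\eta)\},\qquad v^\top(A-I)v=\varepsilon\|v\|^2-\zeta^\top(\lambda I-A)\zeta=\varepsilon\eta\{1+O(\eta)\}.$$

At $x=\xi\sim\mathcal N(0,A)$ we have $EY\ge v^\top(A-I)v/2+p\|v\|^2$ and $EY^2=e^{\|v\|^2}-1+o(1)$. Since $Y\ge-1$, we also have $\log(1+pY)\ge pY-p^2Y^2/\{2(1-p)\}$. Therefore

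$$Ef_v\ge\frac p2\,v^\top(A-I)v-\frac{p^2}2\{e^{\|v\|^2}-1-\|v\|^2+o(1)\}=\varepsilon^2\{1/4+O(\eta)+o(1)\}.$$

Moreover $Ef_v^2\le Cp^2$. So $\sum_i\bar f(\xi_i)$ has fluctuations $O_p(\sqrt n\,\varepsilon)=o_p(n\varepsilon^2)$. For small $\eta$, (S12) again gives (S11).

**Excluding $K(z)\le K^*$.** Suppose first that $\lambda\ell=O(b)$, so that Lemma S2 applies. A partition with $K(z)\le K^*$ has at most $K^*$ cores, so $r(\tilde z)\le K^*$. If $\tilde z\ne z^*$, then one true cluster contains at least two cores. Another then contains none, so $t(z)\ge cn$. Lemma S2 and (S5) give, whp,

$$\Pi\{K(z)\le K^*\mid y_{1:n}\}\le n^C\{\Pi(z^*\mid y_{1:n})+e^{Cm-cnb}\}.$$

This tends to zero by (S11).

Suppose instead that $\lambda\ell/b\to\infty$. Then $\lambda\to\infty$ and $m\ell=o(n\lambda)$. Put $a=c'\sqrt\lambda$ with $c'$ small. By the Glivenko–Cantelli theorem in each cluster, whp every interval of length $4a$ contains at most $n/(2K^*)$ of the values $e_1^\top y_i$.

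Any $z$ with $K(z)\le K^*$ has a block $B$ with $|B|\ge n/K^*$. For this block, $\sum_{i\in B}|e_1^\top(y_i-\hat\theta_B)|\ge a|B|$. Divide $B$ into $B_+$ and $B_-$ by the sign of $e_1^\top(y_i-\hat\theta_B)$. Evaluating (S3) at $\hat\theta_B\pm ae_1$ gives

$$J(B_+)+J(B_-)\le J(B)-a^2|B|+\hat\theta_B^\top S^{-1}\hat\theta_B+2a^2N^{1-c}.$$

By Lemma S1(i),

$$\hat\theta_B^\top S^{-1}\hat\theta_B\le\bar y_B^\top S^{-1}\bar y_B\le4m+CN^{1-c}(m/n+\lambda\ell)=o(n\lambda).$$

Thus $J(B_+)+J(B_-)\le J(B)-c'n\lambda$. Since $J(\emptyset)=0$, both parts are nonempty. The split multiplies $M$ by at least $e^{c'n\lambda-L_n/2}$, and it multiplies $\pi$ by at least $n^{-C}2^{-n}$. Hence $\Pi(z\mid y_{1:n})\le e^{-c'n\lambda}$. There are at most $(K^*)^n$ such partitions, which completes the proof. $\square$

### Proof of Corollary 1

Since $\|A-I\|_{\rm op}\to0$, Assumption 4 holds. Lemma S3 gives Assumption 3 and $\log\det(mS)=(2\nu+2-\kappa)m\log m+O(m)$. The sum in (3) is $O(m\log\log m)$. Proposition 1 gives $\Gamma=\{1+o(1)\}(\lambda-1)^2/4$. Now apply Theorem 1. $\square$

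### Proof of Theorem 2

We combine the change of measure of Schwartz (1965) with exchangeability. Return to the original coordinates, and put

$$S_0=C_y^{-1/2}C_\theta C_y^{-1/2},\qquad U=S_0(I+S_0)^{-1},\qquad X_i=S_0^{1/2}(I+S_0)^{-1}C_y^{-1/2}y_i .$$

Under (1), $X_i$ has covariance $U$, its signal part has covariance $U^2$, and $T=\operatorname{tr}U^2$. Write $i\sim_zj$ if $i$ and $j$ share a block of $z$. Let $\mathcal O$ be the set of partitions with the same block sizes as $z^*$. For $z'\in\mathcal O$, define the disjoint events

$$H_{z'}=\big\{|X_i^\top X_j-T\,1(i\sim_{z'}j)|\le T^{7/10}\text{ for all } i\ne j\big\}.$$

By (F4), $H_{z^*}$ holds whp under (1).

We claim that under the assumed model, for any $z$ and any covariances allowed by Assumption 5,

$$\operatorname{pr}\Big(\bigcup_{z'\in\mathcal O\setminus\{z\}}H_{z'}\Big)\le\exp(-c'm^{c/5}).\tag{S13}$$

Let $\Sigma$ and $\Xi$ be the error and signal covariances of $X_i$ in that model, and put $F=\|\Sigma+\Xi\|_F$. Then $X_i^\top X_j$ has mean $1(i\sim_zj)\operatorname{tr}\Xi$, and its variance lies between $F^2$ and $2F^2$. From $c\,\omega U^2\preceq\Xi\preceq\omega U^2$ we get $\operatorname{tr}\Xi\ge c\sqrt T\,\|\Xi\|_F$. There are three cases.

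1. Suppose $F\le T^{4/5}$. Outside an event of probability $Cn^2\exp(-c'T^{1/5})$, all the inner products are within $T/10$ of their means. Suppose that this happens and that $H_{z'}$ occurs. Every pair with $i\sim_{z'}j$ then has $i\sim_zj$. Such pairs exist, which forces $\operatorname{tr}\Xi\ge0.8T$. Every pair with $i\sim_zj$ then has inner product at least $0.7T$, so $i\sim_{z'}j$. Thus $z'=z$.

2. Suppose $F>T^{4/5}$, and either $\|\Sigma\|_F\ge F/2$ or $z$ has only singletons. Consider the inner products of $\lfloor n/2\rfloor$ disjoint pairs, conditioning on the means in the first alternative. They are independent, with standard deviations at least $F/2$. By (F4), each is within $T^{7/10}$ of $\{0,T\}$ with probability at most $CT^{-1/20}$. So the union in (S13) has probability at most $e^{-n}$.

3. Otherwise $\|\Xi\|_F\ge F/2$, and some pair has $i\sim_zj$. Its inner product has mean at least $c\sqrt TF/2\ge cT^{13/10}/2$. By (F4), this inner product is at most $2T$ with probability at most $C\exp(-c'\sqrt T)$.

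This proves (S13).

Let $P_z$ be the marginal law of the data given $z$, with density $p_z$. Let $p_0$ be the density under (1). By exchangeability, $\sum_{z\ne z'}\pi(z)P_z(H_{z'})$ is the same for all $z'\in\mathcal O$. Averaging over $z'$ and using disjointness gives

$$\sum_{z\ne z^*}\pi(z)P_z(H_{z^*})\le|\mathcal O|^{-1}\exp(-c'm^{c/5}).$$

Assumption 2 gives $|\mathcal O|\,\pi(z^*)\ge n^{-C}$.

On the set in Assumption 5, the $nm\times nm$ covariance of the data given $z^*$ is within factors $1\pm u$ of the true one. The Kullback–Leibler divergence from $p_0$ is therefore $O(1)$ on that set. Jensen's inequality gives $\mathrm{KL}(p_0\|p_{z^*})\le m^{o(1)}$. The negative part of $\log(p_0/p_{z^*})$ has mean at most one, so Markov's inequality shows that $p_0\le\exp(m^{c/10})\,p_{z^*}$ whp.

On the intersection of this event with $H_{z^*}$, the integral under $p_0$ of the posterior odds against $z^*$ is at most

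$$\frac{\exp(m^{c/10})}{\pi(z^*)}\sum_{z\ne z^*}\pi(z)P_z(H_{z^*})\le n^C\exp(m^{c/10}-c'm^{c/5})\to0.\qquad\square$$

### Proof of Corollary 2

Lemma S3 gives $T\ge c'\min(m,m^{1-2\delta})$, where $\delta=\kappa-2\nu-1<1/2$. Matérn spectral densities with the same smoothness and with length-scales in a compact set are uniformly comparable up to scale. This gives the first part of Assumption 5.

Differentiating the spectral representation shows that the matrix entries are locally Lipschitz in the parameters, uniformly in the lag. The smallest eigenvalues are at least $m^{-C}$, by Lemma S3. So the set in Assumption 5 contains a parameter ball of radius $(nm)^{-C}$. Its prior mass is at least $(nm)^{-C}\ge\exp(-m^{o(1)})$. Now apply Theorem 2. $\square$

## S3 Technical Lemmas

**Lemma S1.** *Under Assumptions 1, 3 and 4, the following holds whp.*

*(i) $\theta_g^\top S^{-1}\theta_g\le2m$ for all $g$, and $\|s_B\|^2\le C|B|(m+\lambda\ell|B|)$ for all $B$.*

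*If also $\lambda\ell=O(b)$, the following hold whp.*

*(ii) $\|s_{G_g}\|^2\le Cn_gm$. For $g\ne h$, the vector $\Delta=\theta_g-\theta_h$ satisfies $\|\Delta\|^2\ge b\log m$ and $\max_i|\Delta^\top\xi_i|\le C\|\Delta\|\sqrt b$.*

*(iii) $\log M(B)\le-c'|B|\,b\log m$ for all $B$ with $|B|\le K^*k_0$.*

*(iv) For all $P\subset G_g$ with $|P|\ge k_0$, the vector $d_P=\hat\theta_P-\theta_g$ satisfies $\|d_P\|^2\le Cb$. For all $R$ disjoint from $P$,*

$$|d_P^\top s_R|\le Cb|R|+C\min\{m,\ b\,|G_g\setminus P|\}.$$

*Proof.* The variable $\theta_g^\top S^{-1}\theta_g$ is $\chi^2_m$. For each of the at most $n^k$ sets of size $k$, apply (F1) with $x=2k\ell$. This proves (i), and we use the same union bound for (iii).

In (ii), the first bound follows from (F1) with $x=\ell$. Next, whp $\|\Delta\|^2\ge m\lambda_m(S)=bk_0\lambda_m(S)\ge b\log m$. The last bound is a Gaussian tail bound, conditional on $\Delta$.

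For (iii), let $k=|B|$, so that $\lambda k\ell=o(L_k)$ uniformly, by (S1). Stack the true means and the errors of $B$ into vectors $\mu$ and $\xi$. Put $H=I-k^{-1}\mathbf 1\mathbf 1^\top\otimes W_k$, which satisfies $0\preceq H\preceq I$. Then

$$J(B)=\mu^\top H\mu+2\mu^\top H\xi-s_B^\top W_ks_B/k .$$

Given $\mu$, the variable $\mu^\top H\xi$ is centered normal with variance at most $\lambda\mu^\top H\mu$. So whp, uniformly in $B$,

$$2|\mu^\top H\xi|\le(c/4)\,\mu^\top H\mu+o(L_k).$$

Since $\operatorname{tr}(W_kA)\le2L_k$, (F1) bounds $s_B^\top W_ks_B/k$ by $\operatorname{tr}(W_kA)+o(L_k)$.

In an eigenbasis of $S$, the term $\mu^\top H\mu$ is a sum of $m$ independent nonnegative Gaussian quadratic forms. The $j$th has mean at least $k\lambda_j(S)\{1-\lambda_j(W_k)\}=\lambda_j(W_k)$. Scale it down so that its mean is exactly $\lambda_j(W_k)\le1$. The scaled sum has trace $\operatorname{tr}W_k$ and operator norm at most one. Hence (F1) gives $\mu^\top H\mu\ge\operatorname{tr}W_k-o(L_k)$. By Assumption 4,

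$$2\log M(B)\le-L_k+\operatorname{tr}\{W_k(A-I)\}+(c/4)L_k+o(L_k)\le-cL_k/2 .$$

Now (S1) gives (iii).

For (iv), let $k=|P|$. Then $d_P=W_ks_P/k-(I+kS)^{-1}\theta_g$ and $(I+kS)^{-2}\preceq(kS)^{-1}$. So (i) gives $\|d_P\|^2\le Cb$. The Cauchy–Schwarz inequality and (i) then give $|d_P^\top s_R|\le C(m+b|R|)$.

For the other bound, put $u=|G_g\setminus P|+|R|$. At most $K^*(u+1)n^u$ pairs $(P,R)$ have a given $u\ge1$. Conditionally on $d_P$, the variable $d_P^\top s_R$ is centered normal with variance at most $\lambda u\|d_P\|^2$. Its modulus exceeds $u\|d_P\|\sqrt{6\lambda\ell}$ with probability at most $2n^{-3u}$. A union bound gives $|d_P^\top s_R|\le Cbu$ for all pairs. $\square$

**Lemma S2.** *Suppose that Assumptions 1, 3 and 4 hold and that $\lambda\ell=O(b)$. Then whp, for every regular $z'$ and every $t\ge0$,*

$$\sum_{z:\ \tilde z=z',\ t(z)=t}w(z)M(z)\le\exp\{Cm\,r(z')-tb\}\,w(z')M(z').$$

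*Proof.* We work on the event of Lemma S1 and first prove

$$\log M(z)\le\log M(\tilde z)-c'\,t(z)\,b\log m+Cm\,r(\tilde z).\tag{S14}$$

*Removing the strays.* A block without a core has size below $K^*k_0$, so Lemma S1(iii) applies to it.

Consider a block $B$ with core $P\subset G_g$ and other pieces $R_h\subset G_h$ of sizes $t_h\le|P|$. Put $\Delta_h=\theta_g-\theta_h$, and write $\theta=\hat\theta_P+a$ in (S3). Then

$$J(B)-J(P)\ge\min_a\Big[|P|\,\|a\|^2+\sum_h\big\{t_h\|\Delta_h+d_P+a\|^2-2(\Delta_h+d_P+a)^\top s_{R_h}\big\}\Big].$$

For each $h$ we use two shares of $|P|\,\|a\|^2$:

$$\frac{|P|}{2K^*}\|a\|^2+t_h\|\Delta_h+d_P+a\|^2\ge\frac{t_h\|\Delta_h+d_P\|^2}{2K^*+1},$$

$$\frac{|P|}{2K^*}\|a\|^2-2a^\top s_{R_h}\ge-\frac{2K^*\|s_{R_h}\|^2}{|P|}\ge-Cbt_h .$$

Since $L_{|B|}\ge L_{|P|}$, parts (ii) and (iv) of Lemma S1 yield

$$\log M(B)\le\log M(P)-c'b\log m\sum_ht_h+\sum_h|d_P^\top s_{R_h}|.$$

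*Reinserting the strays.* Suppose that the strays $R$ of $G_g$ are added to the core $P$. We have $L_{|P|+|R|}-L_{|P|}\le m|R|/|P|\le b|R|$. Evaluating (S3) for $P\cup R$ at $\hat\theta_P$ gives

$$\log M(P\cup R)\ge\log M(P)-Cb|R|-|d_P^\top s_R|.$$

If $G_g$ contains no core, then all its members are strays. Evaluating (S3) at $\theta_g$ gives $\log M(G_g)\ge-Cm\ell\ge-Cbn_g$.

*The cross terms.* There are at most $K^*\{K^*+r(\tilde z)\}$ terms of the form $|d_P^\top s_R|$, and each stray occurs in at most two of the sets $R$. If $r(\tilde z)\ge1$, Lemma S1(iv) bounds their sum by $C\{bt(z)+mr(\tilde z)\}$. If $r(\tilde z)=0$, each true cluster contains at most one core. Then $G_g\setminus P$ consists of strays, and the sum is at most $Cbt(z)$. The gain $c'\,t(z)\,b\log m$ absorbs all terms of order $bt(z)$, which proves (S14).

*Counting.* Given $\tilde z$, the partition $z$ is determined by the set of strays and one index for each stray. That index is the least element of the core of its block, or of the block itself if it has no core. Hence at most $n^{2t}$ partitions occur in the sum. Moving one index multiplies $w$ by at most $n^2$, so $w(z)\le n^{2t}w(\tilde z)$. Finally, $n^{4t}e^{-c'tb\log m}\le e^{-tb}$ because $b\ge\ell^2$. $\square$

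**Lemma S3.** *In the setting of Section 3.2, put $\delta=\kappa-2\nu-1$. The eigenvalues of $C_y^{-1}C_\theta$ lie between $c'\min(1,m^{-\delta})$ and $C\max(1,m^{-\delta})$. Moreover, $\lambda_m(C_y)\ge c'm^{-2\nu}$ and $\log\det C_y=-2\nu m\log m+O(m)$. The last two statements also hold for $C_\theta$, with $\nu_\theta$ in place of $\nu$.*

*Proof.* The Matérn spectral density is of exact order $(1+|\omega|)^{-2\nu-1}$. Summing over aliases shows that $C_y$ is a Toeplitz matrix whose symbol is of exact order $m(1+m|\omega|)^{-2\nu-1}$ on $[-\pi,\pi]$. Pointwise inequalities between symbols give inequalities between the matrices, which proves the eigenvalue bounds.

The determinant is the product of the successive one-step prediction variances. By the Kolmogorov–Szegő formula, each is at least the geometric mean of the symbol, which is of order $m^{-2\nu}$. Fix an integer $q>\nu$. All but the first $q$ prediction variances are at most the variance of a $q$th difference. That variance is bounded by

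$$Cm^{-2\nu}\int_0^\pi\omega^{2q-2\nu-1}\,d\omega=O(m^{-2\nu}).$$

The first $q$ prediction variances are bounded, and the result follows. $\square$
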